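\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Fisher Information in Transfer Learning:\\ A Short Proof of Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhang, Blanchet, Ghosh and Squillante that a coordinate-wise interpolation of the source and target least squares estimators is minimax optimal, up to a constant, for transfer learning in linear regression. We give a short, self-contained proof. The upper bound comes from completing a square. For the lower bound we take the source parameter to be a shrunken copy of the target parameter, after which one integration by parts and the Cauchy--Schwarz inequality suffice. This one argument replaces three in the original work, which rest on Le Cam's method, on channel capacity and on Fano's method. It also improves the constant from $e^{-1/2}/16$ to $1/\pi^2$ for linear regression, and from $e^{-1}/800$ to $1/\pi^2$ for generalized linear models with several sources.
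\end{abstract}

\section{INTRODUCTION}

A regression model for a target population can often be fitted more accurately by borrowing data from a related source population. Borrowing lowers the variance, but it adds bias when the populations differ. \citet{zhang2022} determined, up to a constant, the best balance between these effects for fixed designs, given a bound $U$ on the distance between the two parameters. Their main theorem has two halves. The first computes the smallest worst-case risk $B(U)$ in a class of interpolation estimators, together with the optimal weights. The second shows that the minimax risk $R(U)$ over all estimators is at least $e^{-1/2}B(U)/16$.

We prove this theorem by a simpler argument. Our contributions are as follows.

($i$) We obtain $B(U)$ and the optimal weights by checking a saddle point directly, with no minimax theorem.

($ii$) We prove the lower bound by adding three Fisher informations: those of the target data, the source data and a prior. This gives $R(U)\ge B(U)/\pi^2$, and also
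\[
B(U/\pi)\le R(U)\le B(U).
\]
Our bound contains the coordinate-wise refinement that \citet{zhang2022} prove separately by information theory.

($iii$) The same computation gives their lower bound for generalized linear models (GLMs) with several sources, with no packing argument and no cases according to the dimension.

The closest earlier work is \citet{zhang2022}. The model, the eigenbasis, the estimator and the formula for $B(U)$ are theirs, and their test hypotheses already move the source parameter less than the target parameter. Before them, \citet{kalan2020} proved lower bounds for random designs that depend on a single transfer coefficient rather than on the whole spectrum.

\citet{lei2021} show that linear estimators are within a factor $1.25$ of minimax under covariate shift with commuting second-moment matrices. They also study model shift with a bounded target parameter. \citet{armstrong2023} use the Hunt--Stein theorem to reduce the combination of an unbiased and a biased scalar estimator to a bounded normal mean problem. Both papers draw on the theory of bounded normal means, for which see \citet{donoho1990}. That theory gives sharper constants than ours, but it is a substantial input, and the value $1.25$ rests on numerical computation. We use none of it, and we do not claim that $1/\pi^2$ is the best constant.

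Our tools are classical. The integration by parts is that of \citet{vantrees1968}, as presented by \citet{gill1995}; see also \citet{gassiat2024}. We prove the case we need. The squared-cosine prior appears in \citet{bickel1981}, the use of a hardest one-dimensional submodel goes back to \citet{stein1956}, and the saddle point is of the kind found by \citet{pinsker1980}. Fisher information bounds have been applied to single-domain GLMs by \citet{lee2020} and to personalized estimation by \citet{ozkara2022}. What we add is a submodel on which the van Trees bound returns the formula for $B$ itself.

To summarize the approach, consider one coordinate, in which the two parameters may differ by $a$. Let the target parameter range over $[-h,h]$, and let the source parameter be $1-a/h$ times the target parameter. The constraint then holds automatically, and only one unknown is left. A small $h$ makes the prior informative about this unknown, and a large $h$ makes the source data informative. The best $h$ is found by minimizing a quadratic.

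Section~\ref{sec:LRM} treats linear regression and Section~\ref{sec:GLM} treats GLMs. Complete proofs are in the supplement.

\section{LINEAR REGRESSION MODELS}
\label{sec:LRM}

Section~\ref{ssec:frame} sets up the problem and states both halves of the theorem. Section~\ref{ssec:compare} compares our proof with the original one.

\subsection{Mathematical Framework}
\label{ssec:frame}

We observe source and target responses
\[
\bY=\bX\theta_S+\epsilon,\qquad \bV=\bW\theta_T+\eta,
\]
where $\theta_S,\theta_T\in\Reals^d$ are unknown and the designs $\bX,\bW$ are fixed. The noise vectors $\epsilon\sim\cN(0,\sigma_S^2I)$ and $\eta\sim\cN(0,\sigma_T^2I)$ are independent, with known positive variances. The minimax risk is
\[
R(U)=\inf_{\widehat\theta}\ \sup_{\|\bW(\theta_S-\theta_T)\|\le U}\Ex\|\bW(\widehat\theta-\theta_T)\|^2,
\]
where norms are Euclidean and the infimum is over all estimators.

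\begin{assumption}\label{a:rank}
The target design $\bW$ has rank $d$.
\end{assumption}

By the spectral theorem there is an invertible matrix $E=(e_1,\ldots,e_d)$ with
\[
E^\top\bW^\top\bW E=I,\qquad E^\top\bX^\top\bX E=\mathrm{diag}(\lambda_1,\ldots,\lambda_d),\qquad \lambda_1\ge\cdots\ge\lambda_d\ge0 .
\]
Write $\theta_S=E\beta_S$, $\theta_T=E\beta_T$ and $\widehat\theta=E\widehat\beta$. The loss becomes $\|\widehat\beta-\beta_T\|^2$ and the constraint becomes $\|\beta_S-\beta_T\|\le U$. We put $s_i=\sigma_S^2/\lambda_i\in(0,\infty]$, with $1/\infty=0$.

\subsubsection{Derivation of the Upper Bound}

Suppose for now that $U>0$ and $\lambda_d>0$, as the formulas of \citet{zhang2022} require. Remark~\ref{rm:degenerate} covers the other cases. The least squares estimators $\widehat\beta_S$ and $\widehat\beta_T$ are independent and unbiased for $\beta_S$ and $\beta_T$, and their $i$-th coordinates have variances $s_i$ and $\sigma_T^2$. For $t\in[0,1]^d$, the interpolation estimator $\widehat\beta^{\,t}$ has coordinates
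\[
\widehat\beta^{\,t}_i=t_i(\widehat\beta_S)_i+(1-t_i)(\widehat\beta_T)_i .
\]

Let $\kappa_j=(s_{j+1}-s_j)/U^2$ for $j<d$. Let $k$ be the largest integer in $\{1,\ldots,d\}$ with $\sum_{j<k}j\kappa_j\le1$; this is $K^\star+1$ in the original notation. Define
\begin{equation}\label{eq:alpha}
\alpha_i^\star=\sum_{j=i}^{k-1}\kappa_j+\frac1k\Big(1-\sum_{j<k}j\kappa_j\Big)\quad(i\le k),\qquad \alpha_i^\star=0\quad(i>k),
\end{equation}
and set $a_i^\star=U\sqrt{\alpha_i^\star}$ and $m_i=s_i+(a_i^\star)^2$. The first half of the main theorem is Theorem~2.1 of \citet{zhang2022}.

\begin{theorem}\label{thm:upper}
If Assumption~\ref{a:rank} holds, then
\begin{equation}\label{eq:B}
\inf_{t\in[0,1]^d}\ \sup_{\|\beta_S-\beta_T\|\le U}\Ex\|\widehat\beta^{\,t}-\beta_T\|^2
=B(U):=\sum_{i=1}^d\Big(\frac1{\sigma_T^2}+\frac1{m_i}\Big)^{-1},
\end{equation}
and the unique minimizer is $t_i^\star=\sigma_T^2/(\sigma_T^2+m_i)$.
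\end{theorem}

\noindent\textit{Sketch of Proof}: When $\beta_S-\beta_T=a^\star$, completing a square shows that $t^\star$ is best. Conversely, $a^\star$ is the worst shift for $t^\star$, because it spends the whole budget on the coordinates where $t_i^\star$ is largest. See Section~\ref{apx:upper}.\hfill$\square$

\subsubsection{Derivation of the Lower Bound}

The second half is Theorem~2.2 of \citet{zhang2022}. Since $\pi^2<16e^{1/2}$, it is contained in the following statement.

\begin{theorem}\label{thm:lower}
If Assumption~\ref{a:rank} holds, then for every $a\in[0,\infty)^d$ with $\|a\|\le U$,
\begin{equation}\label{eq:lower}
R(U)\ge\sum_{i=1}^d\Big(\frac1{\sigma_T^2}+\frac1{s_i+a_i^2/\pi^2}\Big)^{-1}.
\end{equation}
In particular, $R(U)\ge B(U)/\pi^2$ and $R(U)\ge B(U/\pi)$.
\end{theorem}

\noindent\textit{Sketch of Proof}: Give $(\beta_T)_i$ a squared-cosine prior on $[-h_i,h_i]$ and set $(\beta_S)_i=(1-a_i/h_i)(\beta_T)_i$. The mean squared error in coordinate $i$ is at least the reciprocal of the total Fisher information
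\[
\underbrace{\frac1{\sigma_T^2}}_{\text{target}}+\underbrace{\frac{(1-a_i/h_i)^2}{s_i}}_{\text{source}}+\underbrace{\frac{\pi^2}{h_i^2}}_{\text{prior}} .
\]
Minimizing this over $h_i$ gives \eqref{eq:lower}. See Section~\ref{apx:lower}.\hfill$\square$

\begin{remark}\label{rm:refined}
Let $\rho_i=s_i/m_i$. Remark~2.1 of \citet{zhang2022} raises the constant multiplying the $i$-th summand of $B(U)$ to $\max\{e^{-1/2}/16,\rho_i^2\}$. This also follows from \eqref{eq:lower} with $a=a^\star$. Indeed, $s_i+(a_i^\star)^2/\pi^2=\gamma_im_i$, where $\gamma_i=\rho_i+(1-\rho_i)/\pi^2\le1$. So the $i$-th summand of \eqref{eq:lower} is at least $\gamma_i$ times that of \eqref{eq:B}, and $\gamma_i\ge\max\{\pi^{-2},\rho_i\}$.
\end{remark}

\begin{remark}\label{rm:degenerate}
If $\lambda_i=0$, the source gives no estimate of coordinate $i$. We then fix $t_i=a_i^\star=0$ and $\rho_i=1$, so that this coordinate contributes $\sigma_T^2$ to both sides of \eqref{eq:B}, and we apply \eqref{eq:alpha} to the remaining coordinates. If $U=0$, we take $a^\star=0$. With these conventions both theorems and their proofs hold for all $\bX$ and all $U\ge0$.
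\end{remark}

\subsection{Comparison with the Original Proof}
\label{ssec:compare}

For the upper bound, \citet{zhang2022} exchange the infimum and supremum by Sion's theorem and then solve a concave program over the simplex. Checking the saddle point replaces both steps.

The larger saving is in the lower bounds. Their proof splits the problem into $d$ scalar minimax problems and isolates each coordinate by two singular value decompositions. It then builds two hypotheses from a lemma on three simultaneous conditions, and applies Le Cam's method with a Kullback--Leibler bound on the testing error. Their refinement needs a second proof, which uses maximum entropy, data processing, the chain rule for mutual information and a capacity bound for non-Gaussian channels. Their GLM bound needs a third, which uses Le Cam's method for $d\le100$, and Fano's inequality with the Varshamov--Gilbert lemma for larger $d$.

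In our proof the constraint holds by construction, the score is computed from the raw data, and the coordinates add by linearity of expectation. All three lower bounds come from Lemma~\ref{lem:vt} and the minimization of one quadratic.

\section{GENERALIZED LINEAR MODEL}
\label{sec:GLM}

The lower bound uses Gaussianity only to find the variance of a score, so it extends to GLMs. Index the target by $m=0$ and the sources by $m=1,\ldots,M$, where $M\ge1$. Domain $m$ has a parameter $\theta_m\in\Reals^d$, a design $\bX^{(m)}$ and a response vector $\bY^{(m)}$, with $\bX^{(0)}=\bW$. All responses are independent. The $j$-th response in domain $m$ has density
\[
y\mapsto\exp\Big(\frac{yz-\Psi_m(z)}{\phi_m}\Big),\qquad z=(\bX^{(m)}\theta_m)_j ,
\]
with respect to a $\sigma$-finite measure that absorbs any factor depending on $y$ alone. Here $\phi_m>0$ is the dispersion, and $\Psi_m$ is finite on $\Reals$ with $\Psi_m''\le C_m$ for some $C_m>0$.

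Let $\lambda_1^{(m)}=\max_{\theta\ne0}\|\bX^{(m)}\theta\|^2/\|\bW\theta\|^2$ and $\tau_m=\phi_m/(C_m\lambda_1^{(m)})$, so that $\tau_0=\phi_0/C_0$. Let $R_{\mathrm{GLM}}$ be the minimax risk for the loss $\|\bW(\widehat\theta-\theta_0)\|^2$ under the constraints $\|\bW(\theta_m-\theta_0)\|\le U_m$, $1\le m\le M$.

\begin{theorem}\label{thm:glm}
If Assumption~\ref{a:rank} holds, then
\[
R_{\mathrm{GLM}}\ge d\Big(\frac1{\tau_0}+\sum_{m=1}^M\frac1{\tau_m+U_m^2/(\pi^2d)}\Big)^{-1}
\ge\frac d{\pi^2}\Big(\frac1{\tau_0}+\sum_{m=1}^M\frac1{\tau_m+U_m^2/d}\Big)^{-1}.
\]
\end{theorem}

The proof is in Section~\ref{apx:glm}. The last expression is the bound in Theorem~3.1 of \citet{zhang2022}, with $1/\pi^2$ in place of $e^{-1}/800$. Their Corollary~3.1 is the Gaussian case, in which $C_m=1$ and $\phi_m$ is the noise variance. We do not revisit their auxiliary upper bound for GLMs.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

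Sections~\ref{apx:upper} and~\ref{apx:lower} together prove the main theorem. Section~\ref{apx:glm} proves the extension to GLMs.

\section{Proofs and Related Results}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{apx:upper}

\begin{proof}
We first read off what we need from \eqref{eq:alpha}. The $\alpha_i^\star$ are nonnegative, and their sum is $\sum_{j<k}j\kappa_j+k\alpha_k^\star=1$, so $\|a^\star\|=U$. For $i<k$ we have $\alpha_i^\star-\alpha_{i+1}^\star=\kappa_i$, so $m_1=\cdots=m_k$. If $k<d$, the maximality of $k$ gives $\kappa_k>\alpha_k^\star$, so $m_i\ge s_{k+1}>m_k$ for $i>k$. Hence $t_i^\star\le t_1^\star$ for all $i$, with equality whenever $a_i^\star>0$.

With $\delta=\beta_S-\beta_T$, the risk of $\widehat\beta^{\,t}$ is its variance plus its squared bias:
\[
r(t,\delta)=\sum_i\big[(1-t_i)^2\sigma_T^2+t_i^2(s_i+\delta_i^2)\big].
\]
Completing the square at $\delta=a^\star$ gives
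\[
r(t,a^\star)=B(U)+\sum_i(\sigma_T^2+m_i)(t_i-t_i^\star)^2 .
\]
So every $t\ne t^\star$ has worst-case risk greater than $B(U)$. On the other hand, if $\|\delta\|\le U$, then
\[
\sum_i(t_i^\star\delta_i)^2\le(t_1^\star U)^2=\sum_i(t_i^\star a_i^\star)^2,
\]
and therefore $r(t^\star,\delta)\le r(t^\star,a^\star)=B(U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}

The following lemma is the van Trees inequality for the squared-cosine prior, with its usual proof. We write $\partial_i=\partial/\partial\beta_i$.

\begin{lemma}\label{lem:vt}
Let $\beta_1,\ldots,\beta_d$ be independent, where $\beta_i$ has density $h_i^{-1}\cos^2(\pi\beta_i/(2h_i))$ on $[-h_i,h_i]$. Given $\beta$, let the data have a positive density $p_\beta$ that is continuously differentiable in $\beta$. Suppose that, given $\beta$, the score $\partial_i\log p_\beta$ has mean zero and variance at most a constant $J_i<\infty$. Then every estimator $\widehat\beta$ satisfies
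\[
\Ex(\widehat\beta_i-\beta_i)^2\ge\big(J_i+\pi^2/h_i^2\big)^{-1},
\]
where the expectation is over both $\beta$ and the data.
\end{lemma}

\begin{proof}
Clipping $\widehat\beta_i$ to $[-h_i,h_i]$ cannot increase its error, so we may assume that it is bounded. Let $f$ be the joint density of $\beta$ and the data, and let
\[
S=\partial_i\log f=\partial_i\log p_\beta-\frac\pi{h_i}\tan\frac{\pi\beta_i}{2h_i}.
\]
The two terms are orthogonal, because the first has mean zero given $\beta$. The second has mean square $\pi^2h_i^{-3}\int_{-h_i}^{h_i}\sin^2(\pi z/(2h_i))\,dz=\pi^2/h_i^2$. Thus $\Ex S^2\le J_i+\pi^2/h_i^2$. Since $f$ vanishes at $\beta_i=\pm h_i$, integration by parts in $\beta_i$ gives
\[
\Ex\big[(\widehat\beta_i-\beta_i)S\big]=\int(\widehat\beta_i-\beta_i)\,\partial_if=\int f=1 .
\]
Here Fubini's theorem applies because $\widehat\beta_i-\beta_i$ is bounded and $S$ is integrable. By Cauchy--Schwarz, $1\le\Ex(\widehat\beta_i-\beta_i)^2\cdot\Ex S^2$.
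\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $h_1,\ldots,h_d>0$, draw $\beta$ as in Lemma~\ref{lem:vt}, and set
\[
(\beta_T)_i=\beta_i,\qquad(\beta_S)_i=(1-a_i/h_i)\,\beta_i .
\]
Then $|(\beta_S-\beta_T)_i|\le a_i$, so $\|\beta_S-\beta_T\|\le U$ for every value of $\beta$. The Gaussian density of $(\bY,\bV)$ has score
\[
\partial_i\log p_\beta=\frac{(\bW e_i)^\top\eta}{\sigma_T^2}+\Big(1-\frac{a_i}{h_i}\Big)\frac{(\bX e_i)^\top\epsilon}{\sigma_S^2}.
\]
This has mean zero and variance $1/\sigma_T^2+(1-a_i/h_i)^2/s_i$, since $\|\bW e_i\|^2=1$ and $\|\bX e_i\|^2=\lambda_i$. The worst-case risk of an estimator is at least its average risk, so Lemma~\ref{lem:vt} gives
\[
R(U)\ge\sum_{i=1}^d\Big(\frac1{\sigma_T^2}+\frac{(1-a_i/h_i)^2}{s_i}+\frac{\pi^2}{h_i^2}\Big)^{-1}.
\]
Now optimize each $h_i$. For $b\ge0$ and $s\in(0,\infty]$,
\begin{equation}\label{eq:quadratic}
\inf_{h>0}\Big\{\frac{(1-b/h)^2}{s}+\frac{\pi^2}{h^2}\Big\}=\frac1{s+b^2/\pi^2}.
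\end{equation}
Indeed, the expression in braces is a quadratic in $1/h$ with its minimum at $1/h=b/(b^2+\pi^2s)$; if this number is zero, let $h\to\infty$. This proves \eqref{eq:lower}.

Taking $a=a^\star$ and using $s_i+(a_i^\star)^2/\pi^2\ge m_i/\pi^2$ gives $R(U)\ge B(U)/\pi^2$. Taking $a$ to be $\pi$ times the vector $a^\star$ for the radius $U/\pi$ gives $R(U)\ge B(U/\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glm}}
\label{apx:glm}

\begin{proof}
Choose $E=(e_1,\ldots,e_d)$ with $E^\top\bW^\top\bW E=I$, and let $b_m=U_m/\sqrt d$. Fix $g_1,\ldots,g_M>0$, let $h=\min_mg_m$, and draw $\beta$ as in Lemma~\ref{lem:vt} with every $h_i=h$. Set
\[
\theta_m=c_mE\beta,\qquad c_0=1,\qquad c_m=\max\{1-b_m/h,\,0\}\quad(m\ge1).
\]
The constraints hold, since $\|\bW(\theta_m-\theta_0)\|=(1-c_m)\|\beta\|\le(b_m/h)\,h\sqrt d=U_m$.

A response in domain $m$ has mean $\Psi_m'(z)$ and variance $\phi_m\Psi_m''(z)\le\phi_mC_m$. Hence, given $\beta$, the score
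\[
\partial_i\log p_\beta=\sum_{m=0}^M\frac{c_m}{\phi_m}\,(\bX^{(m)}e_i)^\top\big(\bY^{(m)}-\Ex[\bY^{(m)}\mid\beta]\big)
\]
has mean zero and variance at most $\sum_{m=0}^Mc_m^2/\tau_m$, because $\|\bX^{(m)}e_i\|^2\le\lambda_1^{(m)}$. Summing Lemma~\ref{lem:vt} over $i$ gives
\[
\frac d{R_{\mathrm{GLM}}}\le\frac1{\tau_0}+\sum_{m=1}^M\frac{c_m^2}{\tau_m}+\frac{\pi^2}{h^2}
\le\frac1{\tau_0}+\sum_{m=1}^M\Big\{\frac{(1-b_m/g_m)^2}{\tau_m}+\frac{\pi^2}{g_m^2}\Big\},
\]
where we used $0\le c_m\le|1-b_m/g_m|$ and $h^{-2}\le\sum_mg_m^{-2}$. Minimizing over each $g_m$ by \eqref{eq:quadratic} proves the first inequality of the theorem. The second follows by comparing the two sums term by term.
\end{proof}

\end{document}
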